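# A Short Proof of the Optimal Convergence Rates for Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mücke showed that two-layer neural operators trained by early-stopped gradient descent attain the minimax rates of kernel regression, with explicit requirements on the width and on the number of evaluation points. We give a short, self-contained proof of this theorem for every admissible smoothness and capacity exponent. The weights are compared with one fixed vector through a single recursion. No auxiliary kernel algorithm, theory of vector-valued kernels or risk bound for random features is needed. A cancellation between paired neurons yields the width stated in the theorem, which for intermediate smoothness is smaller than the width its original proof requires.

## 1 Introduction

Neural operators learn maps between function spaces, such as the map from the data of a partial differential equation to its solution (Kovachki et al., 2023). Their accuracy is limited by three resources: training pairs, points at which these pairs are evaluated, and neurons. A statistical theory should say how much of each is enough.

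**Kernel methods and random features.** Under a source condition with exponent $r$ and a capacity condition with exponent $b$, the minimax error of kernel regression from $n$ observations is of order $n^{-r/(2r+b)}$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Lin et al. (2020) obtain this rate for targets outside the hypothesis space. Rudi and Rosasco (2017) bound the number of random features with which ridge regression retains it. Nguyen and Mücke (2023a, 2026) extend their result to spectral methods and operator-valued kernels.

**Neural networks and neural operators.** The neural tangent kernel (NTK) of Jacot et al. (2018) carries these rates over to wide networks; see Nitanda and Suzuki (2021), Nguyen and Mücke (2023b) and, for deep networks, Zhou et al. (2026). The result for neural operators is Theorem 3.5 of Nguyen and Mücke (2024), which is our subject. Its proof passes from the network to its linearization, and from there to kernel gradient descent with random features. The risk of that algorithm is imported from Nguyen and Mücke (2023a), where it needs a long analysis of its own.

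**Contribution.** We replace this chain, including the imported theorem, by one oracle inequality. On the training grid, gradient descent is a perturbed linear recursion. We solve it around an arbitrary vector $w$ and then choose $w$. One sampling lemma serves for the neurons, the input functions and the evaluation points. Apart from elementary facts, we quote only a matrix Bernstein inequality and Dudley's inequality.

The argument also closes a gap. For $r\in(1/2,1]$ and $b<1$, the theorem asks for a width of order $T^{1+b(2r-1)}$, where $T$ is the stopping time. The original proof bounds the linearization error at width $M$ by a multiple of $M^{-1/2}$, and so needs the larger order $T^{2r}$. The restatement in Nguyen and Mücke (2026) uses this larger width. We prove the theorem with the smaller one. Our comments on the original proof refer to the arXiv version of December 2024.

Several ingredients are borrowed:

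- Comparison with a fixed vector, preconditioning of the noise and perturbation of operator powers are standard for spectral methods (Bauer et al., 2007; Caponnetto and De Vito, 2007; Lin et al., 2020).
- Our choice of $w$ for $r\in[1/2,1]$ follows Rudi and Rosasco (2017). We split the spectrum where they use an operator interpolation inequality.
- Bounding the noise uniformly over the parameters of one neuron comes from the weight estimates of Nguyen and Mücke (2024).
- The passage from training error to test error resembles the bounds of Srebro et al. (2010).
- Symmetric initialization appears in Chizat et al. (2019) and Zhang et al. (2020). Bai and Lee (2020) use signs to suppress the linear Taylor term, whereas we suppress the quadratic one.

**Organization.** Section 2 fixes the model and the algorithm. Section 3 states the theorem and describes the argument. The Appendix contains the complete proof.

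## 2 Setup

Let $\rho_x$ be a probability measure on $\mathcal X\subseteq\mathbb R^{d_x}$. Let $\mathcal U$ and $\mathcal V$ be spaces of functions on $\mathcal X$, with values in $\mathbb R^{d_y}$ and $\mathbb R$ respectively. A pair $(u,v)\in\mathcal U\times\mathcal V$ has law $\mu$, with first marginal $\mu_u$. The target is $G^*(u)(x)=\mathbb E[v(x)\mid u]$. All functions are taken to be jointly measurable.

We regard an operator $G$ as the scalar function $z=(u,x)\mapsto G(u)(x)$. Its $L^2(\mu_u)$ norm is then its norm in $L^2:=L^2(\mu_u\otimes\rho_x)$. We write $\|\cdot\|$ for this norm, and also for Euclidean and operator norms.

The data are $n=n_{\mathcal U}$ pairs $(u_i,v_i)\sim\mu$, observed at $m=n_{\mathcal X}$ points $x_j\sim\rho_x$. All pairs and points are independent. On the grid $z_{ij}=(u_i,x_j)$ we use the inner product
$$\langle h,h'\rangle_{\mathbf z}=\frac1{nm}\sum_{i,j}h(z_{ij})h'(z_{ij})$$
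and its norm $\|\cdot\|_{\mathbf z}$. The same notation applies to the arrays $\mathbf v=(v_i(x_j))$ and $\varepsilon=(v_i(x_j)-G^*(z_{ij}))$.

### 2.1 Two-Layer Neural Operator

Given an operator $\mathcal A$ and a bias function $c_0$, put $J(z)=(\mathcal A(u)(x),u(x),c_0(x))\in\mathbb R^{\tilde d}$. A neuron with parameter $\omega=(a,\mathbf b)\in\mathbb R\times\mathbb R^{\tilde d}$ and a network of width $M=2N$ are
$$f_\omega(z)=a\,\sigma(\langle\mathbf b,J(z)\rangle),\qquad G_\theta=\frac1{\sqrt M}\sum_{k=1}^Mf_{(a_k,\mathbf b_k)},$$
where $\theta=(a_k,\mathbf b_k)_{k\le M}\in\Theta=\mathbb R^{M(1+\tilde d)}$.

**Assumption 2.1 (Activation Function).** We have $|\sigma(y)|\le1+|y|$ and $|\sigma'|,|\sigma''|\le C_\sigma$, and $\sigma''$ is Lipschitz.

**Gradient Descent.** With step size $\alpha>0$, the iterates are
$$\theta_{t+1}=\theta_t+\frac\alpha{nm}\sum_{i,j}\big(v_i(x_j)-G_{\theta_t}(z_{ij})\big)\nabla_\theta G_{\theta_t}(z_{ij}).\tag{2.1}$$

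**Initialization.** Fix $\tau>0$. Draw $\mathbf b_1,\dots,\mathbf b_N$ uniformly from the unit sphere, independently of each other and of the data. Neuron $k\le N$ starts at $\omega_k=(\tau,\mathbf b_k)$, and neuron $k+N$ starts at $(-\tau,\mathbf b_k)$. Thus $G_{\theta_0}=0$.

### 2.2 Neural Tangent Kernel (NTK)

Let $\partial_l$ denote the partial derivatives in $\omega$. Define positive operators on $L^2$ by
$$Z_k=\sum_{l=1}^{1+\tilde d}\partial_lf_{\omega_k}\otimes\partial_lf_{\omega_k},\qquad L_M=\frac1N\sum_{k=1}^NZ_k,\qquad L=\mathbb EZ_1.$$
Under our identification, $L$ is the integral operator $\mathcal L_\infty$ of the vector-valued NTK. When $\|J\|_1\le1$, we have $\operatorname{tr}Z_k\le\kappa^2:=4+\tau^2C_\sigma^2$.

For a positive operator $A$ and $s>0$, write $A_s=A+sI$ and $\mathcal N_A(s)=\operatorname{tr}(AA_s^{-1})$.

## 3 Main Results

### 3.1 Assumptions and Main Results

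The assumptions are those of Nguyen and Mücke (2024).

**Assumption 3.1 (Data Distribution).** On the supports of $\mu$ and $\rho_x$, we have $|v(x)|\le1$ and $\|J(u,x)\|_1\le1$.

Suprema over $z$ are always taken over these supports.

**Assumption 3.2 (Source Condition).** $G^*=L^rH^*$ for some $r>0$ and $\|H^*\|\le R$.

**Assumption 3.3 (Effective Dimension).** There are $b\in[0,1]$ and $c_b>0$ with $\mathcal N_L(s)\le c_bs^{-b}$ for all $s>0$.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1–3.3 hold, with $2r+b>1$. Let $\alpha\in(0,\kappa^{-2})$ and $C>0$. There are constants $\tilde C,\bar C$, depending only on $C,r,b,R,c_b,\alpha,\tau,\sigma,\tilde d$, with the following property.*

*Let $n\ge e^{(2r+b)/(2r+b-1)}$, $1\le T\le Cn^{1/(2r+b)}$ and $B\ge1+\tau$. Suppose that*
$$m\ge\tilde CB^2T^{2r}\log^2T,\qquad M\ge\tilde CB^6\log^2(n)\cdot\begin{cases}T&r\in(0,\frac12),\\ T^{1+b(2r-1)}&r\in[\frac12,1],\\ T^{2r}&r>1,\end{cases}\tag{3.1}$$
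*and that the event*
$$E=\big\{\|\theta_t-\theta_0\|\le B\text{ for all }t\le T\big\}$$
*has probability at least $1/2$. Then, for every $\delta\in(0,1]$,*
$$\|G_{\theta_T}-G^*\|\le\bar C\,T^{-r}\log^{5/2}(2/\delta)\tag{3.2}$$
*holds on $E$ outside a set of probability at most $\delta$.*

**Corollary 3.5.** *If in addition $E$ holds almost surely, then with probability at least $1-\delta$,*
$$\|G_{\theta_T}-G^*\|\le2\bar C\,T^{-r}\log^3(2/\delta).$$
*For $T$ of order $n^{1/(2r+b)}$, the error is of order $n^{-r/(2r+b)}$.*

The corollary is immediate. It is the theorem of Nguyen and Mücke, in which the bound on the weights is a hypothesis. The formulation with $E$ also covers their application, where that bound is established separately with high probability. The condition $\mathbb P(E)\ge1/2$ is used once, and only if both $r<1/2$ and $B<T^{1/2-r}$. None of the constants depends on $\delta$.

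### 3.2 Outline of Proof

**Paired neurons.** The two neurons of a pair move in almost opposite directions, so their quadratic Taylor terms almost cancel. The linearization error is then of order $1/M$ times the accumulated error on the grid (Lemma B.1).

**One recursion.** We subtract a fixed vector $w$ from $\theta_t-\theta_0$ and solve the resulting recursion. Its nonlinear terms are a small multiple of the error being estimated, and can be absorbed. This bounds the risk by an explicit cost $\Phi(w)$ (Proposition B.2).

**One comparison vector.** For $r\le1$ we take $w$ to be a population ridge solution. For $r>1$ we read $w$ off the source condition. In both cases $\Phi(w)$ is of order $T^{-r}$ (Proposition B.3).

## A Preliminaries

The letter $c$ and the symbol $\lesssim$ stand for constants that depend only on the parameters listed in Theorem 3.4. They do not depend on $\tilde C\ge1$, or on the confidence parameter $\ell\ge1$ used below. We abbreviate $g=G^*$, so that $|g|\le1$.

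If $T=1$, then $\|\theta_1-\theta_0\|\le\alpha\kappa\le1$. On the unit ball around $\theta_0$ we have $\|\nabla_\theta G_\theta(z)\|\lesssim1$, so (3.2) holds. From now on $T\ge2$. Put
$$\lambda=\frac1T,\qquad\eta=T^{-(1\vee2r)}+\frac{T^{-2r}}{B^2},\qquad\gamma=B^2\log(eT)\sqrt{\frac TM}.$$
The hypotheses give
$$n\gtrsim T^{2r+b}\ge T,\qquad\eta\le2T^{-2r},\qquad\gamma B\,T^{(r\vee1)-1}\lesssim\tilde C^{-1/2}.\tag{A.1}$$

**Paired coordinates.** Reverse the sign of the coordinates $a_{N+1},\dots,a_M$. This isometry of $\Theta$ preserves gradient descent, and both neurons of pair $k$ now start at $\omega_k$. Writing $w_t=\theta_t-\theta_0=(p_k^t,q_k^t)_{k\le N}$, we have
$$G_{\theta_t}=\frac1{\sqrt M}\sum_{k=1}^N\big(f_{\omega_k+p_k^t}-f_{\omega_k+q_k^t}\big).$$
On $E$, all neurons stay in the ball $\|\omega\|\le2B$ up to time $T$. On this ball, every partial derivative $\partial$ in $\omega$ of order one or two satisfies
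$$\|\partial f_\omega\|_\infty\lesssim B,\qquad\|\partial f_\omega-\partial f_{\omega'}\|_\infty\lesssim B\|\omega-\omega'\|,\tag{A.2}$$
by Assumptions 2.1 and 3.1.

**Linear operators.** Let
$$\phi(z)=\nabla_\theta G_{\theta_0}(z)=M^{-1/2}\big(\nabla f_{\omega_k}(z),-\nabla f_{\omega_k}(z)\big)_{k\le N},$$
so that $\|\phi(z)\|\le\kappa$. Define $S:\Theta\to L^2$ by $Sw=\langle w,\phi(\cdot)\rangle$. Then $SS^*=L_M$. Let $\hat Sw$ be the array of values of $Sw$ on the grid, with norm $\|\cdot\|_{\mathbf z}$. Set
$$\Sigma=S^*S,\qquad\hat\Sigma=\hat S^*\hat S,\qquad Q=I-\alpha\hat\Sigma.$$
Both $\Sigma_\lambda^{-1/2}S^*$ and $\hat\Sigma_\lambda^{-1/2}\hat S^*$ are contractions. We measure weights in the norm
$$|w|=\|\hat\Sigma_\lambda^{1/2}w\|=\big(\|Sw\|_{\mathbf z}^2+\lambda\|w\|^2\big)^{1/2}.$$
For $0\le t\le T$ and $\nu\in\{\frac12,1,r\}$,
$$\|\hat\Sigma_\lambda^\nu Q^t\|\lesssim(t+1)^{-\nu},\qquad\Big\|\alpha\hat\Sigma_\lambda\sum_{s<t}Q^s\Big\|\le2.\tag{A.3}$$
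The first bound follows from $0\le1-\alpha y\le e^{-\alpha y}$ on $[0,\kappa^2]$. The second follows from $\alpha\hat\Sigma\sum_{s<t}Q^s=I-Q^t$. Sums over time start at $0$.

**Three averages.** Put $\Sigma'=\frac1n\sum_i\int\phi(u_i,x)\otimes\phi(u_i,x)\,d\rho_x(x)$. Each of the following is an average of i.i.d. positive operators of trace at most $\kappa^2$.

| Average | Number of terms | Mean | Conditionally on |
|---|---|---|---|
| $L_M$ | $N$ | $L$ | nothing |
| $\Sigma'$ | $n$ | $\Sigma$ | $\theta_0$ |
| $\hat\Sigma$ | $m$ | $\Sigma'$ | $\theta_0,(u_i)$ |

The next lemma is proved in Appendix C.

**Lemma A.1.** *There is an event $\Omega_\ell$ of probability at least $1-ce^{-\ell}$ on which the following hold.*

*(a) For all $s\ge\lambda$, we have $L_s\preceq c\ell L_{M,s}$ and $L_{M,s}\preceq c\ell L_s$.*

*(b) For all $w\in\Theta$ and $y\in\mathbb R$, the function $h=Sw-yg$ satisfies*
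$$\|h\|\lesssim\|h\|_{\mathbf z}+\sqrt{\ell\eta}\,(\|w\|+|y|),\qquad\|h\|_{\mathbf z}\lesssim\|h\|+\sqrt{\ell\eta}\,(\|w\|+|y|).$$

*(c) $\|\hat\Sigma_\lambda^{-1/2}\hat S^*\varepsilon\|\lesssim\ell T^{-r}$.*

*(d) $|\langle\varepsilon,\partial f_\omega\rangle_{\mathbf z}|\lesssim B^2\ell T^{-r}$ for all $\|\omega\|\le2B$ and all $\partial$ of order one or two.*

## B Error Bounds

### B.1 Bounding the Nonlinear Terms

Define the Taylor remainder $\psi_t$, the gradient perturbation $\xi_t$ and the error level $\Delta_t$ by
$$G_{\theta_t}=Sw_t+\psi_t,\qquad w_{t+1}=w_t+\alpha\hat S^*(\mathbf v-G_{\theta_t})+\alpha\xi_t,\qquad\Delta_t=\|G_{\theta_t}-g\|_{\mathbf z}+B\ell T^{-r}.$$

**Lemma B.1.** *On $E\cap\Omega_\ell$, for $0\le t\le T$,*
$$\|\xi_t\|\lesssim\frac{B^2}{\sqrt M}\Delta_t,\qquad\|\psi_t\|_\infty\lesssim\frac{B^4}M\sum_{s<t}\Delta_s.$$

*Proof.* Let $F_t(\omega)=\langle\mathbf v-G_{\theta_t},f_\omega\rangle_{\mathbf z}$, and split $\mathbf v-G_{\theta_t}=\varepsilon+(g-G_{\theta_t})$. By Lemma A.1(d) and (A.2),
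$$\|\nabla F_t(\omega)\|+\|\nabla^2F_t(\omega)\|\lesssim B\Delta_t\qquad\text{for }\|\omega\|\le2B.$$
The iteration (2.1) reads
$$p_k^{t+1}=p_k^t+\frac\alpha{\sqrt M}\nabla F_t(\omega_k+p_k^t),\qquad q_k^{t+1}=q_k^t-\frac\alpha{\sqrt M}\nabla F_t(\omega_k+q_k^t).$$
Evaluating both gradients at $\omega_k$ instead would give the increment $\alpha\hat S^*(\mathbf v-G_{\theta_t})$. Hence $\|\xi_t\|\lesssim M^{-1/2}B\Delta_t\|w_t\|$, which proves the first claim.

That linear increment has opposite $p$ and $q$ components, so only the $\xi_s$ contribute to $p^t+q^t$. With $P=\sum_{s<t}\Delta_s$, summing over time gives
$$\|p^t+q^t\|\lesssim\frac{B^2P}{\sqrt M},\qquad\max_k\big(\|p_k^t\|+\|q_k^t\|\big)\lesssim\frac{BP}{\sqrt M}.$$
By Taylor's formula and (A.2),
$$f_{\omega+p}-f_{\omega+q}-\langle\nabla f_\omega,p-q\rangle=\tfrac12\big\langle p-q,\nabla^2f_\omega\,(p+q)\big\rangle+O\big(B\|p\|^3+B\|q\|^3\big).$$
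Sum over the pairs, and use Cauchy–Schwarz and $\|w_t\|\le B$:
$$\|\psi_t\|_\infty\lesssim\frac B{\sqrt M}\Big(B\|p^t+q^t\|+B^2\max_k\big(\|p_k^t\|+\|q_k^t\|\big)\Big)\lesssim\frac{B^4P}M.\qquad\square$$

### B.2 An Oracle Inequality

For $w\in\Theta$, define
$$\Phi(w)=\|g-Sw\|_{\mathbf z}+T^{-(r\vee\frac12)}\|w\|+\max_{0\le t\le T}\Big(\frac{t+1}T\Big)^{r\vee1}|Q^tw|.$$

**Proposition B.2.** *Let $\tilde C$ be a sufficiently large constant, independent of $\ell$. On $E\cap\Omega_\ell$, every $w\in\Theta$ satisfies*
$$\|G_{\theta_T}-g\|+\|Sw_T-g\|+\sqrt\eta\,\|w_T\|\lesssim\sqrt\ell\,\big(\Phi(w)+\ell T^{-r}\big).$$

*Proof.* Put
$$\Gamma=\Phi(w)+\ell T^{-r},\qquad d_t=w_t-w,\qquad K=\max_{0\le t\le T}(t+1)\Delta_t.$$
On the grid, $\mathbf v-G_{\theta_t}=\varepsilon+(g-Sw)-Sd_t-\psi_t$. Solving the recursion for $d_t$ gives
$$d_t=-Q^tw+\alpha\sum_{s<t}Q^s\hat S^*(\varepsilon+g-Sw)+\alpha\sum_{s<t}Q^{t-1-s}\big(\xi_s-\hat S^*\psi_s\big).\tag{B.1}$$

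We bound the three terms in the norm $|\cdot|$. The first is at most $\Gamma(T/(t+1))^{r\vee1}$ by the definition of $\Phi$. The second is $\lesssim\Gamma$ by (A.3) and Lemma A.1(c). For the third, Lemma B.1 gives
$$\|\xi_s\|\lesssim\frac{B^2K}{\sqrt M\,(s+1)},\qquad\|\psi_s\|_\infty\lesssim\frac{B^4K\log(eT)}M.$$
By (A.3), the third term is therefore at most a constant times
$$\frac{B^2K}{\sqrt M}\sum_{s<t}\frac1{\sqrt{t-s}\,(s+1)}+\frac{B^4K\log(eT)}M\sum_{s<t}\frac1{t-s}\lesssim\frac{(\gamma+\gamma^2)K}{t+1}.$$
Here we used $\frac1{\sqrt{t-s}\,(s+1)}\le\frac{\sqrt T}{t+1}\big(\frac1{t-s}+\frac1{s+1}\big)$. Since $\gamma\lesssim1$, we obtain
$$|d_t|+\|\psi_t\|_\infty\lesssim\Gamma\Big(\frac T{t+1}\Big)^{r\vee1}+\frac{\gamma K}{t+1}.\tag{B.2}$$

Now $\Delta_t\le|d_t|+\|\psi_t\|_\infty+B\Gamma$. Multiplying by $t+1$ and maximizing over $t$ gives
$$K\le cB\Gamma T^{r\vee1}+c\gamma K.$$
By (A.1), we can choose $\tilde C$ so that $c\gamma\le1/2$. Then $K\lesssim B\Gamma T^{r\vee1}$, and (A.1) gives $\gamma K/T\lesssim\Gamma$. At $t=T$, the bound (B.2) becomes
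$$|d_T|+\|\psi_T\|_\infty\lesssim\Gamma.$$
It follows that $\|Sw_T-g\|_{\mathbf z}\lesssim\Gamma$ and that
$$\sqrt\eta\,\|w_T\|\le T^{-(r\vee\frac12)}\big(\|w\|+\sqrt T\,|d_T|\big)+T^{-r}\frac{\|w_T\|}B\lesssim\Gamma.$$
As $\sqrt\eta\lesssim\Gamma$, Lemma A.1(b) yields $\|Sw_T-g\|\lesssim\sqrt\ell\,\Gamma$. Adding $\psi_T$ completes the proof. $\square$

### B.3 Choosing the Comparison Vector

**Proposition B.3.** *Under the hypotheses of Theorem 3.4, with probability at least $1-ce^{-\ell}$ there is $w\in\Theta$ with $\Phi(w)\lesssim\ell^2T^{-r}$.*

*Proof.* We work on $\Omega_\ell$. We use the vector Bernstein inequality (C.1) and the fact that inversion reverses the operator order.

**Case $r\in[\frac12,1]$.** Let
$$h=\lambda L_\lambda^{-1}g,\qquad h_M=\lambda L_{M,\lambda}^{-1}g,\qquad w=S^*L_{M,\lambda}^{-1}g.$$
Then $g-Sw=h_M$ and $\|h\|\le RT^{-r}$. The identity $h_M-h=L_{M,\lambda}^{-1}(L-L_M)h$ and Lemma A.1(a) give
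$$\|h_M-h\|\lesssim\sqrt{\ell T}\,\Big\|\frac1N\sum_k(Y_k-\mathbb EY_k)\Big\|,\qquad Y_k=L_\lambda^{-1/2}Z_kh.$$

We have $\|Y_k\|\lesssim T^{1/2-r}$. For the variance, note that $\|L_\lambda^{-1/2}Z_kh'\|^2\le\operatorname{tr}(L_\lambda^{-1}Z_k)\langle h',Z_kh'\rangle$ for every fixed $h'$. Bounding either factor by its supremum gives
$$\mathbb E\|L_\lambda^{-1/2}Z_kh'\|^2\lesssim\min\big\{T\|L^{1/2}h'\|^2,\ T^b\|h'\|^2\big\}.$$
Split $h=h_1+h_2$, where $h_1$ is the component on the eigenvalues of $L$ that are at most $s=T^{b-1}$. The source condition gives $\|L^{1/2}h_1\|\le R\lambda s^{r-1/2}$ and $\|h_2\|\le R\lambda s^{r-1}$. Use the first bound of the minimum for $h_1$ and the second for $h_2$. By (3.1),
$$\mathbb E\|Y_k\|^2\lesssim T^{-1}s^{2r-1}+T^{b-2}s^{2r-2}=2T^{b(2r-1)-2r}\lesssim MT^{-1-2r}.$$
Since $M\ge T$, inequality (C.1) now gives $\|h_M\|\lesssim\ell^{3/2}T^{-r}$ outside a set of probability $4e^{-\ell}$.

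By Lemma A.1(a), $\|w\|\le\|L_{M,\lambda}^{-1/2}g\|\lesssim\sqrt\ell$. Part (b) then gives $\|g-Sw\|_{\mathbf z}\lesssim\ell^{3/2}T^{-r}$. Since $\eta\le2\lambda$, part (b) with $y=0$ also gives $\Sigma_\lambda\preceq c\ell\hat\Sigma_\lambda$. Using (A.3) and $w=TS^*h_M$, we get
$$|Q^tw|\lesssim\frac{\|\hat\Sigma_\lambda^{-1/2}w\|}{t+1}\lesssim\frac{\sqrt\ell\,\|\Sigma_\lambda^{-1/2}w\|}{t+1}\le\frac{\sqrt\ell\,T}{t+1}\|h_M\|.$$
Hence $\Phi(w)\lesssim\ell^2T^{-r}$.

**Case $r>1$.** Here $N,n,m\gtrsim T^{2r}$. Apply (C.1) to the three averages in the Hilbert–Schmidt norm. Outside a set of probability $12e^{-\ell}$,
$$\|L-L_M\|_{HS}+\|\Sigma-\hat\Sigma\|_{HS}\lesssim\ell T^{-r}.$$
If $A,A'$ are compact and self-adjoint, and $\chi$ is Lipschitz on an interval containing their spectra, then
$$\|\chi(A)-\chi(A')\|_{HS}\le\operatorname{Lip}(\chi)\|A-A'\|_{HS}.\tag{B.3}$$
Indeed, for eigenvectors $e,e'$ with eigenvalues $y,y'$, we have $\langle e,(\chi(A)-\chi(A'))e'\rangle=(\chi(y)-\chi(y'))\langle e,e'\rangle$. Squaring and summing over two eigenbases gives (B.3).

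Take $w=S^*L_M^{r-1}H^*$. Then $\|w\|\lesssim1$ and $g-Sw=(L^r-L_M^r)H^*$. By (B.3) and Lemma A.1(b), $\|g-Sw\|_{\mathbf z}\lesssim\ell T^{-r}$.

Moreover, $w=\Sigma^{r-1}S^*H^*=\Sigma_\lambda^{r-1/2}w'$ with $\|w'\|\le R$. The function $(y+\lambda)^{r-1/2}$ has Lipschitz constant $\lesssim\sqrt T$ on $[0,\kappa^2]$. By (A.3) and (B.3),
$$|Q^tw|\lesssim\|\hat\Sigma_\lambda^rQ^t\|+\|\hat\Sigma_\lambda^{1/2}Q^t\|\,\ell T^{1/2-r}\lesssim\ell(t+1)^{-r}.$$
Hence $\Phi(w)\lesssim\ell T^{-r}$.

**Case $r<\frac12$.** Here $\lambda\le\eta$, and (A.3) gives
$$\Phi(w)\lesssim\|g-Sw\|_{\mathbf z}+\sqrt\lambda\,\|w\|.$$
For $s>0$, let $w^{(s)}=S^*L_{M,s}^{-1}g$. This vector attains the minimum in
$$\Lambda_M(s):=\min_w\big\{\|g-Sw\|^2+s\|w\|^2\big\}=s\langle g,L_{M,s}^{-1}g\rangle.$$
The deterministic counterpart $\Lambda(s)=s\langle g,L_s^{-1}g\rangle$ is at most $R^2s^{2r}$. For $s\ge\lambda$, Lemma A.1(a) shows that $\Lambda(s)$ and $\Lambda_M(s)$ agree up to a factor $c\ell$. By part (b),
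$$\Phi(w^{(\eta)})^2\lesssim\ell\big(\Lambda_M(\eta)+\eta\big)\lesssim\ell^2\big(\Lambda(\eta)+T^{-2r}\big).$$
It remains to prove
$$\Lambda(\eta)\lesssim T^{-2r}.\tag{B.4}$$
If $B\ge T^{1/2-r}$, then $\eta\le2\lambda$ and (B.4) is immediate.

In general, (B.4) is deterministic, so one realization suffices to verify it. Choose a constant $\ell_0$ with $\mathbb P(\Omega_{\ell_0})\ge7/8$. The vector $w^{(\lambda)}$ is independent of the data. By Markov's inequality,
$$\|g-Sw^{(\lambda)}\|_{\mathbf z}^2\le8\|g-Sw^{(\lambda)}\|^2$$
with probability at least $7/8$. Since $\mathbb P(E)\ge1/2$, this holds for some realization in $E\cap\Omega_{\ell_0}$. For that realization,
$$\Phi(w^{(\lambda)})^2\lesssim\Lambda_M(\lambda)\lesssim\Lambda(\lambda)\lesssim T^{-2r}.$$
Proposition B.2 with $\ell=\ell_0$ then gives
$$\Lambda(\eta)\lesssim\Lambda_M(\eta)\le\|g-Sw_T\|^2+\eta\|w_T\|^2\lesssim T^{-2r}.\qquad\square$$

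*Proof of Theorem 3.4.* By Lemma A.1 and Propositions B.2 and B.3, we have $\|G_{\theta_T}-g\|\lesssim\ell^{5/2}T^{-r}$ on $E$, outside a set of probability $ce^{-\ell}$. We may assume $c\ge e$. Take $\ell=\log(c/\delta)\lesssim\log(2/\delta)$. $\square$

## C Concentration Inequalities

### C.1 Two Standard Inequalities

**Proposition C.1 (Hsu et al., 2012, Theorem 4).** *Let $X_1,\dots,X_k$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|X_i\|\le U$. Suppose that $W=\frac1k\sum_i\mathbb EX_i^2$ satisfies $\|W\|\le V$ and $\operatorname{tr}W\le DV$. Then, for $s\ge3$,*
$$\mathbb P\bigg(\Big\|\frac1k\sum_iX_i\Big\|>\sqrt{\frac{2Vs}k}+\frac{Us}{3k}\bigg)\le2De^{-s/2}.$$

The cited theorem bounds the largest eigenvalue of a sum of matrices. The form above follows by applying it to $\pm\Pi X_i\Pi$ and letting the finite-rank projections $\Pi$ increase to $I$. Our operators on $L^2$ live on the separable subspace of functions of $J(z)$.

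Now let $Y_i$ be independent vectors with $\|Y_i\|\le U$ and $\frac1k\sum_i\mathbb E\|Y_i\|^2\le V$, and put $\bar Y_i=Y_i-\mathbb EY_i$. Apply the proposition to $\left(\begin{smallmatrix}0&\bar Y_i^*\\ \bar Y_i&0\end{smallmatrix}\right)$ with $D=2$ and $s=3\ell$. With probability at least $1-4e^{-\ell}$,
$$\Big\|\frac1k\sum_i(Y_i-\mathbb EY_i)\Big\|\lesssim\sqrt{\frac{\ell V}k}+\frac{\ell U}k.\tag{C.1}$$

The second tool is Dudley's inequality, specialized to a Euclidean ball.

**Proposition C.2 (Vershynin, 2018, Theorem 8.1.6).** *Let $(X_\omega)$ be a continuous process on the centered ball of radius $\varrho$ in $\mathbb R^d$. Suppose that $X_\omega-X_{\omega'}$ has sub-Gaussian norm at most $K_0\|\omega-\omega'\|$. Then, with probability at least $1-2e^{-\ell}$,*
$$\sup_\omega|X_\omega-X_0|\lesssim K_0\,\varrho\,(\sqrt d+\sqrt\ell).$$

### C.2 The Sampling Lemma

**Lemma C.3.** *Let $\hat A$ be the average of $k$ i.i.d. positive operators $W_i$, with mean $A$ and $\operatorname{tr}W_i\le\varrho$. Let $D\ge1$ satisfy $D\ge\min\{k,\operatorname{rank}A\}$, and put $\beta=96\varrho\,\ell\log(eD)/k$. With probability at least $1-4e^{-\ell}$,*
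$$A\preceq2\hat A+\beta I,\qquad\hat A\preceq2A+\beta I,\qquad\mathcal N_{\hat A}(\lambda)\le3\mathcal N_A(\lambda)+\beta/\lambda.$$

*Proof.* The operators $Y_i=A_\beta^{-1/2}W_iA_\beta^{-1/2}$ satisfy
$$0\preceq Y_i\preceq\frac\varrho\beta I,\qquad\mathbb EY_i^2\preceq\frac\varrho\beta AA_\beta^{-1}.$$
Also, $\mathcal N_A(\beta)\le\min\{\varrho/\beta,\operatorname{rank}A\}\le D$. Apply Proposition C.1 to $Y_i-\mathbb EY_i$, with $U=V=\varrho/\beta$ and $s=3\ell\log(eD)$. With probability at least $1-2e^{-\ell}$, the deviation is at most $\frac14+\frac1{96}$. Hence $\pm(\hat A-A)\preceq\frac12A_\beta$, which gives the first two claims.

Apply the second claim to the scalars $\operatorname{tr}(W_iA_\lambda^{-1})\in[0,\varrho/\lambda]$. With probability at least $1-2e^{-\ell}$,
$$\operatorname{tr}(\hat AA_\lambda^{-1})\le2\mathcal N_A(\lambda)+\beta/\lambda.$$
Finally, a product of two positive operators has nonnegative trace, so
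$$\mathcal N_{\hat A}(\lambda)-\operatorname{tr}(\hat AA_\lambda^{-1})=\operatorname{tr}\big(\hat A\hat A_\lambda^{-1}(A-\hat A)A_\lambda^{-1}\big)\le\operatorname{tr}\big(\hat A\hat A_\lambda^{-1}AA_\lambda^{-1}\big)\le\mathcal N_A(\lambda).\qquad\square$$

*Proof of Lemma A.1.* Apply Lemma C.3 to the three averages of Appendix A. Apply it again to the last two, with $\phi$ replaced by $(\phi,-g)\in\Theta\times\mathbb R$. In all five applications we can take $\varrho=\kappa^2+1$.

We first bound $\beta$. Distinguishing whether $k\ge T^{2(1\vee2r)}$ or not, we find
$$\frac{\log(ek)}k\lesssim T^{-(1\vee2r)}+\frac{\log T}k.$$
With $D=k$, this gives $\beta\lesssim\ell\lambda$ for $k=N$ and $\beta\lesssim\ell\eta$ for $k=m$. If $b>0$, it also gives $\beta\lesssim\ell\eta$ for $k=n$, because $2r+b>1\vee2r$.

If $b=0$, then $\operatorname{rank}L\le c_b$. The positive operators $Z_k$ have mean $L$, so they vanish on $\ker L$ almost surely, and $\operatorname{rank}S\le c_b$. For $k=n$ we may therefore take $D=c_b+1$, and again $\beta\lesssim\ell/n\lesssim\ell\eta$.

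**(a)** This follows from the application to $L_M$.

**(b)** The population and empirical second-moment operators of $(\phi,-g)$ have quadratic forms $\|Sw-yg\|^2$ and $\|Sw-yg\|_{\mathbf z}^2$ at $(w,y)$. Chain the comparisons for $k=n$ and $k=m$.

**(c)** Chain the three bounds on effective dimensions, using $\mathcal N_\Sigma=\mathcal N_{L_M}$. By (A.1),
$$\mathcal N_{\hat\Sigma}(\lambda)\lesssim T^b+\ell+\ell\eta T\lesssim\ell\,nT^{-2r}.$$
Condition on $\theta_0$, $(u_i)$ and $(x_j)$. The rows of $\varepsilon$ are then independent and centered, with entries bounded by $2$. The vectors $Y_i=\frac1m\sum_j\varepsilon_{ij}\hat\Sigma_\lambda^{-1/2}\phi(z_{ij})$ have average $\hat\Sigma_\lambda^{-1/2}\hat S^*\varepsilon$. By Jensen's inequality,
$$\|Y_i\|\le2\kappa\sqrt T,\qquad\frac1n\sum_i\|Y_i\|^2\le4\mathcal N_{\hat\Sigma}(\lambda).$$
Since $\sqrt T/n\lesssim n^{-1/2}\lesssim T^{-r}$, the claim follows from (C.1).

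**(d)** Under the same conditioning, $X_\omega=\langle\varepsilon,\partial f_\omega\rangle_{\mathbf z}$ is an average of $n$ independent centered terms. By (A.2) and Hoeffding's inequality, $X_0$ has sub-Gaussian norm $\lesssim B/\sqrt n$, and $X_\omega-X_{\omega'}$ has sub-Gaussian norm $\lesssim B\|\omega-\omega'\|/\sqrt n$. Proposition C.2 gives, with probability at least $1-ce^{-\ell}$,
$$\sup_{\|\omega\|\le2B}|X_\omega|\lesssim B^2\sqrt{\ell/n}\lesssim B^2\ell T^{-r}.$$

The number of events used depends only on $\tilde d$. Their intersection is $\Omega_\ell$. $\square$
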